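# Singular perturbations and particle coalescence in Stein variational gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of Stein variational gradient descent with $N$ particles and the Gaussian kernel. Whether the particles converge, and to what, has been open even for a one-dimensional Gaussian target. We treat the inverse squared bandwidth as a singular parameter. On the line and for a wide kernel, we prove that all solutions with distinct particles converge exponentially to the same equilibrium, up to relabelling. This holds for the Gaussian target when $N$ is an odd prime, and for generic nearly Gaussian targets for every $N\ge3$. The limit is close to an optimal equal-weight quadrature rule, and its $N$ particles occupy only $\Theta(\log N)$ distinct points. At any fixed bandwidth and for general confining targets, we show that every equilibrium on the line has $O(\log N)$ distinct points. In every dimension, equilibria are at Wasserstein distance at least $c/\log N$ from the target.

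## 1. Introduction

Stein variational gradient descent (SVGD) [16] approximates a probability measure $\pi$ by $N$ interacting particles. Each particle follows a kernel average of the score of $\pi$, and a repulsive term is meant to keep the particles apart. The theory of the method has developed along two lines.

The first rests on the dissipation of relative entropy [15]. It gives finite-particle bounds at suitably chosen times [21] or on average over time [3, 4], but does not say where a trajectory ends. The second describes equilibria [2, 17, 25] and takes for granted that one is reached.

Two questions lie between these lines of work. *Does the $N$-particle system converge as $t\to\infty$? How well does its limit represent $\pi$?* They are steps (d) and (e) of the programme in [18], see also [4, Section 1]. They are studied there for Gaussian targets and a bilinear kernel, which sees only two moments. For the Gaussian kernel, which is the usual choice, no gradient structure is known. To our knowledge, convergence with arbitrarily many particles has not been proved for any target.

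Our approach comes from a different subject. Gerbelot and Mourrat [12] analyze a two-layer neural network that learns the Hermite components of a function on separated timescales. They observe that a component, once learned, survives as an integral constraint whose multiplier is as large as the next driving term. The effective dynamics is then a skewed projection of that term along the constraints.

We show that SVGD with a wide kernel has the same structure, with Stein identities of increasing degree as constraints. Here the hierarchy can be followed to its end. Equally weighted points can satisfy only about $\log N$ of these identities, and the first one that cannot be met keeps acting on the particles forever. Projected along the earlier constraints, it contracts them into clusters. This yields both convergence and a description of the limit. A separate argument shows that the logarithmic bound on the number of clusters holds for all equilibria at all bandwidths.

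## 2. Setting

Let $\pi\propto e^{-V}$ be a probability measure on $\mathbb R^d$ and let $k(z,y)=e^{-\varepsilon|z-y|^2/2}$. The bandwidth is $\varepsilon^{-1/2}$. In continuous time, SVGD is the system
$$\dot x_i=v_x(x_i),\qquad v_x(z)=\frac1N\sum_{j=1}^Nk(z,x_j)\big(\varepsilon(z-x_j)-\nabla V(x_j)\big).\tag{2.1}$$
We write $\mu_x$ for the empirical measure of $x=(x_1,\dots,x_N)$, and $\langle f\rangle=\int f\,d\mu_x$. All particles follow the same locally Lipschitz field, so distinct particles never meet in finite time.

Except in Sections 3.2 and 6.2, we take $d=1$. We then let the potential in (2.1) depend on $\varepsilon$, denote it by $V_\varepsilon$, and reserve $V$ for its limit as $\varepsilon\to0$. Set
$$\varphi_l^\varepsilon(z)=z^le^{-\varepsilon z^2/2},\qquad \psi_l^\varepsilon=V_\varepsilon'\varphi_l^\varepsilon-(\varphi_l^\varepsilon)',\qquad A_l^\varepsilon(x)=\langle\psi_l^\varepsilon\rangle .$$
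Since $k(z,y)=\sum_l\varepsilon^l\varphi^\varepsilon_l(z)\varphi^\varepsilon_l(y)/l!$, we have
$$v_x=\sum_{l\ge0}u_l\varphi_l^\varepsilon,\qquad u_l=-\frac{\varepsilon^l}{l!}A_l^\varepsilon(x).\tag{2.2}$$
The limiting objects are $\psi_l(z)=z^lV'(z)-lz^{l-1}$ and $A_l=\langle\psi_l\rangle$. Stein's identity says that $\int\psi_l\,d\pi=0$.

**Notations.** A configuration $x$ is *ordered* if $x_1\le\dots\le x_N$. We denote its distinct values by $\zeta_1<\dots<\zeta_M$ and their multiplicities by $m_1,\dots,m_M$, and we put $P_x(z)=\prod_a(z-\zeta_a)$. We call $x$ *balanced* if $M=2$ and $m_1=m_2$. The Wasserstein distance of order one is $W_1$. Positive constants $c,C$ may change from line to line.

## 3. Main results

Fix $N\ge3$ and $0<\lambda<1<\Lambda$. Let $I=[-R,R]$ with $R=1+2\Lambda(N/\lambda)^{3/2}$. Define
$$\Sigma_j=\{x\in I^N:A_0(x)=\dots=A_{j-1}(x)=0\},\qquad r=\max\{j:\Sigma_j\ne\emptyset\}.$$
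For $V=z^2/2$, the set $\Sigma_j$ consists of the configurations whose first $j$ moments are those of the standard Gaussian.

**Assumption 1.** The potential is smooth, its second derivative takes values in $[\lambda,\Lambda]$, and its minimizer lies in $[-1,1]$.

**Assumption 2.** For $1\le j\le N+1$:

- **(a)** $\det\big(\psi_{l-1}'(z_a)\big)_{1\le l,a\le j}>0$ for all $z_1<\dots<z_j$ in $I$;
- **(b)** every $x\in\Sigma_j$ has at least $j$ distinct values, unless $j=3$ and $x$ is balanced.

Part (b) implies $r\le N$. Assumption 2 does not involve the dynamics, and it is verified in Proposition 3.4.

### 3.1. Convergence for wide kernels

**Proposition 3.1 (Gaussian target).** *Let $\pi=\mathcal N(0,1)$, let $N$ be an odd prime, and let $\varepsilon\le\varepsilon_0(N)$. There is an equilibrium $x^\varepsilon$ to which every solution with $x_1(0)<\dots<x_N(0)$ converges exponentially. It has exactly $r$ distinct values, and*
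$$c\log N\le r\le4\log_2N+4,\qquad \frac c{\log N}\le W_1(\mu_{x^\varepsilon},\pi)\le\frac C{\sqrt{\log N}},$$
*where $c$ and $C$ are absolute constants.*

A fixed kernel becomes wide when the target concentrates, as a posterior does when data accumulate.

**Proposition 3.2 (Concentrated targets).** *Fix a bandwidth, an odd prime $N$, and a smooth $U$ with $0<\inf U''\le\sup U''<\infty$. For $\pi\propto e^{-\beta U}$ and $\beta$ large, all solutions with $x_1(0)<\dots<x_N(0)$ converge exponentially to one equilibrium. Its multiplicities are those of Proposition 3.1.*

Both statements are derived from the next two.

**Theorem 3.3.** *Let $V$ satisfy Assumptions 1 and 2. Let $V_\varepsilon$ satisfy Assumption 1 and converge to $V$ in $C^3_{\rm loc}$, for instance $V_\varepsilon=V$.*

**(a)** *The function $|A_r|$ has a unique ordered minimizer $x^*$ on $\Sigma_r$. It has exactly $r$ distinct values, and no two consecutive values are both multiple.*

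**(b)** *For $\varepsilon$ small, there is an equilibrium $x^\varepsilon$ to which every solution with $x_1(0)<\dots<x_N(0)$ converges exponentially. We have $x^\varepsilon\to x^*$ as $\varepsilon\to0$, and $x_i^\varepsilon=x_k^\varepsilon$ if and only if $x_i^*=x_k^*$.*

**Proposition 3.4.**

**(a)** *The potential $z^2/2$ satisfies Assumption 2 when $N$ is an odd prime.*

**(b)** *Let $N\ge3$, and equip the potentials satisfying Assumption 1 with the $C^{N+2}(I)$ topology. Assumption 2 holds on an open dense subset of a neighbourhood $\mathcal U$ of $z^2/2$.*

**(c)** *If $\mathcal U$ is small enough, then $c\log N\le r\le4\log_2N+4$ on $\mathcal U$, with $c$ absolute.*

For example, five particles and the Gaussian target give $x^*=(-\sqrt{5/2},0,0,0,\sqrt{5/2})$, by Lemma A.2. The three middle particles merge, however they were placed initially.

*Remark 3.5.* The threshold on $\varepsilon$ is uniform over initial conditions, but it depends on $N$ and we do not quantify it. Coalescence is slow: its exponential rate is of order $\varepsilon^r$, see (6.3). We do not prove convergence for $d\ge2$, or for a fixed target and bandwidth as $N\to\infty$. The exact Gaussian with composite $N$ is covered only when Assumption 2(b) holds, and this fails for $N=6$.

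### 3.2. Equilibria at any bandwidth

The next result has no restriction on the dimension, the bandwidth or the number of particles, and it does not need convexity.

**Theorem 3.6.** *Let $d\ge1$ and $\varepsilon>0$. Suppose that $\nabla V$ is $L$-Lipschitz and $|\nabla V(z)|\ge\lambda|z|-b$ for some $\lambda,b>0$. There are $c,C>0$, depending only on $d,V,\varepsilon$, such that for every $N\ge2$ and every equilibrium $x$ of (2.1):*

**(a)** *each affine line contains at most $C\log N$ distinct particles;*

**(b)** $W_1(\mu_x,\pi)\ge c/\log N$.

*Remark 3.7.* For $\varepsilon\ge1$, the bound in (a) is $C(V)\varepsilon^2\log N$. It is therefore $O(\log^3N)$ for the scaling $\varepsilon\asymp\log N$ of the median heuristic [16]. Also, the Stein matching set of [17] is spanned, for $d=1$, by the constants and one function per distinct particle. At fixed bandwidth its dimension is thus $O(\log N)$ rather than $N+1$.

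## 4. Further related works

**Long-time behaviour of SVGD.** For general smooth kernels, the uniform estimates of [3] concern time averages, while its parametric rates in physical time concern finite-rank systems. Guarantees at all times are available after adding Langevin noise [5], or with a target-adapted kernel on a compact manifold [23]. The limit of narrow kernels, opposite to ours, is studied at the mean-field level in [9]. Coalescence differs from the variance collapse of [2]: it occurs in dimension one, and the limit in Proposition 3.1 has almost exactly the right variance.

**Equal-weight quadrature.** Equal weights severely limit the degree of a quadrature rule for the Gaussian measure [10, 19], and optimal equal-weight rules are known to have multiple nodes [11]. The alternation of simple and multiple values at the extrema of power sums goes back to Arnold [1] and Kostov [14]. Lemma A.2 is a version of that fact for Chebyshev systems, proved by the classical count of sign changes [13]. Our contribution is that SVGD selects these configurations.

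**Methods.** The use of tubes and of multipliers for integral constraints is taken from [12]. The approximation result there holds on bounded time intervals and assumes that the solution stays near the constraints. We place the tube around the time derivatives of the constraints instead. The estimate then sustains itself for all times and can be iterated to any order. Graded matrices like those of Appendix B are familiar from flat limits of kernels [6], and our level-crossing argument is standard in the study of limit sets [7]. The use of Jensen's formula in Theorem 3.6(a) follows the bound of Polyanskiy and Wu [20] on the number of atoms of the nonparametric maximum likelihood estimator.

## 5. Outline of the proof

### 5.1. The idealized systems

Suppose that the solution is near $\Sigma_j$. In (2.2), the coefficients $u_0,\dots,u_{j-1}$ then adjust to the size $\varepsilon^j$ of $u_j$, so as to preserve the constraints. To describe the outcome, set
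$$\Delta_j(x)=\det\big(\langle\psi_l'\,z^m\rangle\big)_{0\le l,m<j},\qquad\Delta_0=1 .$$
When $\Delta_j(x)>0$, let $q_j$ be the monic polynomial of degree $j$, depending on $x$, such that $\langle\psi_l'q_j\rangle=0$ for all $l<j$. Its lower coefficients play the role of multipliers. By Schur's formula, $\langle\psi_j'q_j\rangle=\Delta_{j+1}/\Delta_j$. In the time $\tau=\varepsilon^jt$, the idealized system is
$$\frac{dx_i}{d\tau}=-\frac{A_j}{j!}\,q_j(x_i),\qquad\text{so that}\qquad\frac{dA_j}{d\tau}=-\frac{\Delta_{j+1}}{j!\,\Delta_j}A_j .\tag{5.1}$$
Proposition B.1 justifies this approximation.

### 5.2. The end of the hierarchy

By (5.1), either $A_j$ tends to zero and the next stage begins, or the particles gather on exactly $j$ points. In the second case $q_j=P_x$, whose derivative alternates in sign at those points. The field therefore expands at every other point, and such a point can hold only one particle. This pattern forces the configuration to minimize $|A_j|$ on all of $\Sigma_j$. Hence the hierarchy can stop only at $j=r$.

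## 6. Proofs

### 6.1. Convergence for wide kernels

*Proof of Theorem 3.3.* Take any sequence $\varepsilon\to0$ and, for each $\varepsilon$, any solution with strictly increasing initial condition. By Lemma C.1, the solution eventually stays in $I^N$. Its $\omega$-limit set $\Omega_\varepsilon$ is a nonempty compact connected set of ordered configurations. Along a subsequence, $\Omega_\varepsilon$ converges in Hausdorff distance to a set $\Omega$ with the same properties.

We say that an estimate holds *at late times* if it holds uniformly over $t\ge T_\varepsilon$, for suitable $T_\varepsilon$. Thus $\operatorname{dist}(x(t),\Omega)=o(1)$ at late times. Write $v=v_{x(t)}$ and $w^{(j)}=(\frac d{dt}A_l^\varepsilon)_{l<j}$. Consider the property
$$(H_j)\qquad\Omega\subset\Sigma_j,\qquad\Delta_j>0\text{ on }\Omega,\qquad w^{(j)}=o(\varepsilon^j)\text{ at late times}.$$
It holds trivially for $j=0$. Under $(H_j)$, Proposition B.1(a), applied on a neighbourhood of $\Omega$, gives at late times
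$$v=-\varepsilon^j\big(A_jq_j/j!+o(1)\big)\quad\text{in }C^1(I).\tag{6.1}$$

**One stage of the hierarchy.** Assume $(H_j)$. We claim that either $\Omega\subset\Sigma_{j+1}$, or
$$\Omega=\{\xi\},\quad\text{where }\xi\text{ has exactly }j\text{ distinct values and }A_j(\xi)\ne0.\tag{6.2}$$
Let $E=A_j^2$ and $g=2A_j^2\Delta_{j+1}/(j!\Delta_j)\ge0$. By (6.1), at late times $dx/d\tau$ is bounded and $dE/d\tau=-g+o(1)$. By Lemma A.1, $E$ takes finitely many values on $\Omega\cap\{g=0\}$.

Suppose that $E$ is not constant on $\Omega$. Choose $e$ in the interior of the interval $E(\Omega)$, different from these values. For small $\varepsilon$ and at late times, the solution can cross the level $e$ only downwards. So $\Omega_\varepsilon$ lies on one side of that level, which contradicts $\Omega_\varepsilon\to\Omega$.

Hence $E$ is constant on $\Omega$, and it varies by $o(1)$ at late times. It follows that $g=0$ on $\Omega$, because each visit near a point with $g>0$ would lower $E$ by a fixed amount. If the constant is zero, then $\Omega\subset\Sigma_{j+1}$. Otherwise $\Delta_{j+1}=0$ on $\Omega$, so $\Omega$ is finite and connected. This is (6.2).

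**Passing to the next stage.** Assume $(H_j)$ and $\Omega\subset\Sigma_{j+1}$. By (6.1), $v=o(\varepsilon^j)$ and hence $w^{(j+1)}=o(\varepsilon^j)$ at late times. If $\Delta_{j+1}>0$ on $\Omega$, Proposition B.1(c) improves this to $O(\varepsilon^{j+2})$, which proves $(H_{j+1})$.

By Assumption 2(b), positivity can fail only if $j=2$ and $\Omega$ contains a balanced point $\xi$. We now exclude this.

**Balanced configurations.** By Lemma A.2(b), $A_3(\xi)<0$, and $\xi$ is the strict minimizer of $A_3$ on $\Omega$. In particular, it is the only balanced point of $\Omega$.

Suppose first that $\Omega\neq\{\xi\}$. By connectedness and Lemma A.1, there are $a<b<0$ in the interior of $A_3(\Omega)$ such that $\Delta_3,\Delta_4>0$ on $\Omega\cap\{a\le A_3\le b\}$. The solution must cross this slab from $b$ down to $a$ at arbitrarily late times. During a crossing that starts at $t_0$, Proposition B.1 with $j=3$ gives
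$$\frac{dA_3}{dt}\ge\varepsilon^3\Big(\frac{|A_3|\Delta_4}{6\Delta_3}+o(1)\Big)-o(\varepsilon^2)\,e^{-c\varepsilon^2(t-t_0)} .$$
The first term is positive and the second has integral $o(1)$. So no such crossing is possible.

Suppose next that $\Omega=\{\xi\}$. Let $n=N/2\ge2$, and define
$$\Phi=\frac2{N(n-1)}\sum_{i<k,\ \xi_i=\xi_k}\log|x_i-x_k|-\langle V_\varepsilon\rangle .$$
This is finite and bounded above along the solution. For $l\le2$ we have $u_l=O(\varepsilon^2)$ at late times, by Proposition B.1(a), and $(\varphi_l^\varepsilon)'''=O(\varepsilon)$. Hence $v'''=O(\varepsilon^3)$ on $I$. For each pair in the sum $x_i-x_k=o(1)$, so the trapezoidal rule gives
$$\frac d{dt}\log|x_i-x_k|=\frac{v'(x_i)+v'(x_k)}2+o(\varepsilon^3).$$
Using (2.2) and $A_3(\xi)\ne0$, we find at late times
$$\frac{d\Phi}{dt}=\langle v'-V_\varepsilon'v\rangle+o(\varepsilon^3)=\sum_l\frac{\varepsilon^l}{l!}(A_l^\varepsilon)^2+o(\varepsilon^3)\ge c\varepsilon^3 .$$
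This contradicts the upper bound on $\Phi$.

**Identifying the limit.** Since $\Sigma_{r+1}$ is empty, there is $j\le r$ for which both $(H_j)$ and (6.2) hold. At $\xi$ we have $q_j=P_\xi$. If $i\neq k$ and $\xi_i=\xi_k=\zeta_a$, then (6.1) gives at late times
$$\frac d{dt}\log|x_i-x_k|=-\varepsilon^j\big(A_j(\xi)P_\xi'(\zeta_a)/j!+o(1)\big).\tag{6.3}$$
The leading coefficient is nonzero and the gap stays bounded. Therefore $A_j(\xi)P_\xi'(\zeta_a)>0$ at every multiple value.

By Lemma A.2(a), $\xi$ is the unique ordered minimizer of $|A_j|$ on $\Sigma_j$. In particular $\Sigma_{j+1}=\emptyset$, so $j=r$ and $\xi=x^*$. The signs of $P'_\xi(\zeta_a)$ alternate, and (a) follows.

**Concluding the proof.** Let $\Gamma(t)$ be the largest gap $|x_i-x_k|$ with $x_i^*=x_k^*$. By (6.3), it decays exponentially. Velocities within a cluster differ by $O(\Gamma)$. So, up to $O(\Gamma)$, the vector $w^{(r)}$ is the image of one velocity per cluster under a matrix close to the invertible matrix $J$ of Lemma A.1. Thus
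$$|\dot x|\le C\big(|w^{(r)}|+\Gamma\big).$$
With $Y\asymp|w^{(r)}|=o(\varepsilon^r)$ as in Proposition B.1(b), we obtain at late times
$$\dot Y\le-c\varepsilon^{r-1}Y+C\varepsilon^r(Y+\Gamma).$$
For small $\varepsilon$, both $Y$ and $\dot x$ decay exponentially. The solution therefore converges exponentially to an equilibrium with the same coincidences as $x^*$, at distance $o(1)$ from $x^*$. The sequence and the solutions were arbitrary, so this holds for all solutions once $\varepsilon$ is small.

It remains to show that there is only one such equilibrium near $x^*$. At an equilibrium $w^{(r)}=0$. Solving (B.3) for $u_0,\dots,u_{r-1}$ rewrites this as
$$A_l^\varepsilon+\varepsilon^{r-l}B_l^\varepsilon=0,\qquad l<r,$$
where the functions $B_l^\varepsilon$ are bounded in $C^1$ near $x^*$. As a function of the $r$ cluster positions, the left side converges in $C^1$ to a map whose Jacobian at $x^*$ is $J$. It is thus injective on a fixed neighbourhood of $x^*$ for small $\varepsilon$. ∎

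*Proof of Proposition 3.1.* Theorem 3.3 and Proposition 3.4 give everything except the bounds on $W_1$. The upper bound follows from Lemma C.2, applied to $\mu_{x^*}$, and from $x^\varepsilon\to x^*$. For the lower bound, the points within distance $1/(4r)$ of a set of $r$ atoms have $\pi$-measure at most $1/2$. Hence $W_1\ge1/(8r)$. ∎

*Proof of Proposition 3.2.* Normalize so that $U(0)=U'(0)=0$. Let $h$ be the bandwidth and $s=\beta U''(0)$. Rescaling space by $\sqrt s$ and time by $s$ gives (2.1) with $\varepsilon=1/(sh^2)$ and $V_\varepsilon(z)=\beta U(z/\sqrt s)$. These potentials satisfy Assumption 1 with fixed constants and converge to $z^2/2$ in $C^3_{\rm loc}$. Apply Theorem 3.3 and Proposition 3.4(a). ∎

### 6.2. Equilibria at any bandwidth

*Proof of Theorem 3.6.*

**Locating the particles.** Fix $i$, and let $\omega_j=k(x_i,x_j)/\sum_lk(x_i,x_l)$. The denominator is at least one, so $\sum_j\omega_je^{\varepsilon|x_i-x_j|^2/2}\le N$. By convexity,
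$$\sum_j\omega_j|x_i-x_j|\le\sqrt{2\varepsilon^{-1}\log N}.$$
The equation $v_x(x_i)=0$ reads
$$\nabla V(x_i)=\sum_j\omega_j\big(\varepsilon(x_i-x_j)+\nabla V(x_i)-\nabla V(x_j)\big).$$
It gives $|\nabla V(x_i)|\le(\varepsilon+L)\sqrt{2\varepsilon^{-1}\log N}$. With $y_j=x_j+\nabla V(x_j)/\varepsilon$, we obtain
$$|x_j|,|y_j|\le\rho:=1+\frac b\lambda+\Big(\frac1\lambda+\frac1\varepsilon\Big)(\varepsilon+L)\sqrt{2\varepsilon^{-1}\log N}.$$
Note that $v_x(z)$ is a positive multiple of $\sum_j(z-y_j)e^{\varepsilon z\cdot x_j-\varepsilon|x_j|^2/2}$.

**Counting zeros on a line.** Write the line as $z'+se$, with $|e|=1$ and $z'\perp e$. Taking the component of $v_x$ along $e$ shows that the particles on the line give zeros in $[-\rho,\rho]$ of an entire function
$$f(s)=\sum_jc_j(s-b_j)e^{\varepsilon a_js},\qquad c_j>0,\quad|a_j|,|b_j|\le\rho .$$
All terms are positive at $s=2\rho$. Comparing term by term gives $|f(s)|\le7e^{6\varepsilon\rho^2}f(2\rho)$ on the complex disc $|s-2\rho|\le6\rho$. By Jensen's formula, $f$ has at most $(\log7+6\varepsilon\rho^2)/\log2$ zeros in the disc of half this radius, which contains $[-\rho,\rho]$. This proves (a).

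**The Wasserstein bound.** We use two known results.

- The Remez inequality [8, Section 5.1]: if $T$ is a real polynomial of degree at most $D$ and $S$ is a measurable subset of an interval $J$, then $\sup_J|T|\le(4|J|/|S|)^D\sup_S|T|$.
- Wongkew's theorem [24]: let $Z$ be the zero set in $Q=[-1,1]^d$ of a nonzero polynomial of degree at most $D$. For $\delta\le1/D$, the $\delta$-neighbourhood of $Z$ has volume at most $C_dD\delta$.

All particles are zeros of
$$F(z)=\sum_jc_j(z_1-y_{j,1})e^{\varepsilon z\cdot x_j},$$
for suitable $c_j>0$ with sum one. Let $D=\lceil\kappa\rho^2\rceil$, with $\kappa$ large. Let $T$ be the polynomial obtained from $F$ by replacing each exponential by its Taylor polynomial of degree $D-1$. For $|s|\le D/2$, the remainder of $e^s$ is at most $2(e|s|/D)^D$. Hence there is $C_1=C_1(d,\varepsilon)$ such that
$$|F-T|\le\eta:=\Big(\frac{C_1}{\kappa\rho}\Big)^D\quad\text{on }Q,$$
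while $F\ge e^{-C_1\rho^2}$ and $|F-T|\le(C_1/\kappa)^D$ on $\{2\rho\}\times[-1,1]^{d-1}$. For large $\kappa$, we get $T\ge e^{-D}>\eta$ on the latter set.

Fix $z'\in[-1,1]^{d-1}$, and let $\theta$ be the measure of $\{s\in[-1,1]:|T(s,z')|\le\eta\}$. The Remez inequality on $[-1,2\rho]$ gives $e^{-D}\le(12\rho/\theta)^D\eta$. So $\theta\le12eC_1/\kappa\le1/2$ for large $\kappa$. The set $S=\{z\in Q:|T|\le\eta\}$ thus has volume at most $|Q|/4$, and it contains every particle lying in $Q$.

A point of $Q\setminus S$ within distance $\delta$ of a particle is within $\delta$ of $\partial Q$ or of $Q\cap\{T^2=\eta^2\}$. Take $\delta=c/D$ with $c$ small. By Wongkew's theorem, half of $Q$ is then at distance at least $\delta$ from all particles. The density of $\pi$ is bounded below on $Q$, so $W_1(\mu_x,\pi)\ge c/D\ge c/\log N$. ∎

## Appendix A. Auxiliary results on the constraint sets

In Lemmas A.1 and A.2, we work under Assumption 2(a).

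**Lemma A.1.** *For $j\le N+1$ and $x\in I^N$, we have $\Delta_j(x)\ge0$, with strict inequality exactly when $x$ has at least $j$ distinct values. If $x$ has exactly $j$ values, then $J=(m_a\psi_l'(\zeta_a)/N)_{l<j,\,a\le j}$ is invertible. A compact subset of $\Sigma_j$ on which $\Delta_j>0$ contains finitely many zeros of $\Delta_{j+1}$.*

*Proof.* By the Cauchy–Binet formula,
$$\Delta_j=N^{-j}\sum_{i_1<\dots<i_j}\det\big(\psi_l'(x_{i_a})\big)\det\big(x_{i_a}^m\big).$$
A term is positive if its $j$ points are distinct, and zero otherwise. The invertibility of $J$ is Assumption 2(a).

The zeros in the last claim have exactly $j$ values. Nearby configurations with exactly $j$ values have the same coincidences, and $J$ is the Jacobian of $(A_l)_{l<j}$ with respect to those values. So the zeros are isolated. ∎

**Lemma A.2.** *Let $j\le N$, and let $\xi\in\Sigma_j$ be ordered.*

**(a)** *Suppose that $\xi$ has exactly $j$ values, that $\sigma=\operatorname{sign}A_j(\xi)\ne0$, and that $\sigma P_\xi'(\zeta_a)>0$ whenever $m_a\ge2$. Then $\sigma A_j(x)>\sigma A_j(\xi)$ for every other ordered $x\in\Sigma_j$.*

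**(b)** *Suppose that $j=3$ and $\xi$ is balanced. Then $A_3(\xi)<0$, and $A_3(x)>A_3(\xi)$ for every other ordered $x\in\Sigma_3$.*

*Proof.* Let $H(z)=\#\{i:x_i\le z\}-\#\{i:\xi_i\le z\}$. This integer-valued step function is not identically zero, and
$$N\big(A_l(x)-A_l(\xi)\big)=-\int_IH\psi_l' .\tag{A.1}$$
Suppose that $H$ has $s\le j$ sign changes, located at $z_1<\dots<z_s$. Let $f(z)$ be the determinant of $\psi_0',\dots,\psi_s'$ evaluated at $z_1,\dots,z_s,z$. It has the sign of $\prod_a(z-z_a)$, and its coefficient on $\psi_s'$ is positive. So $\int Hf$ is nonzero and has the sign of the last nonzero value of $H$. Since (A.1) vanishes for $l<j$, we must have $s=j$.

Thus $H$ has at least $j$ sign changes. If it has exactly $j$, then the sign of $A_j(x)-A_j(\xi)$ is opposite to the last sign of $H$.

(a) Call $\zeta_a$ *heavy* if $\sigma P_\xi'(\zeta_a)>0$, and *light* otherwise. The two types alternate, and light values are simple. Cut the line at the $h$ heavy values. On each piece, $H$ decreases at most once and by at most one. Its sequence of signs there is therefore a subword of $(-,+)$. If $\zeta_1$ is heavy, then $H\ge0$ on the first piece. If $\zeta_j$ is heavy, then $H\le0$ on the last.

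So the signs of $H$ form a subword of an alternating word of length
$$2(h+1)-\mathbf 1_{\zeta_1\text{ heavy}}-\mathbf 1_{\zeta_j\text{ heavy}}=j+1 .$$
This word ends with $-\sigma$, since $\zeta_j$ is heavy exactly when $\sigma>0$. With at least $j$ sign changes, $H$ realizes the whole word, and (a) follows.

(b) Cutting at both values shows in the same way that the signs of $H$ are $(+,-,+,-)$. Hence $A_3(x)>A_3(\xi)$. With $q(z)=(z-\frac{\zeta_1+\zeta_2}2)P_\xi(z)$, we also have
$$A_3(\xi)=\langle V'q-q'\rangle=-(\zeta_2-\zeta_1)^2/2<0.\qquad∎$$

*Proof of Proposition 3.4.* For $V=z^2/2$, the determinant in Assumption 2(a) is $j!$ times the Vandermonde determinant. For general $V$, the ratio of the two is a determinant of divided differences. It depends continuously on $V\in C^{N+2}(I)$, uniformly in the points. So Assumption 2(a) holds near $z^2/2$.

Call $x$ *degenerate* if it is not balanced, has $M$ distinct values, and lies in $\Sigma_{M+1}$. The last condition means that
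$$\sum_am_a\big(V'(\zeta_a)q(\zeta_a)-q'(\zeta_a)\big)=0\quad\text{for all polynomials }q\text{ of degree at most }M.\tag{A.2}$$
By Lemma A.2(b), no balanced point lies in $\Sigma_4$. Assumption 2(b) therefore says exactly that no configuration is degenerate.

**Prime numbers of particles.** Let $N=p$ be an odd prime, and suppose that (A.2) holds with $V'(z)=z$. The variance is one, so $M\ge2$. Extend the $p$-adic valuation to a valuation $\nu$ on $\mathbb Q(\zeta_1,\dots,\zeta_M)$. Let $\delta$ be a difference $\zeta_a-\zeta_1$ of least valuation, and set
$$z_a=(\zeta_a-\zeta_1)/\delta,\qquad t_l=\sum_am_az_a^l .$$
Then $t_0=p$ and $\nu(t_l)\ge0$.

The residues of the $z_a$ include $0$ and $1$. So each residue that occurs has total multiplicity between $1$ and $p-1$, and there are at most $M-1$ nonzero residues. By the Vandermonde determinant over the residue field, $\nu(t_s)=0$ for some $1\le s\le M-1$. Take the least such $s$.

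Put $\alpha=\delta^2$ and $\beta=\delta\zeta_1$. Applying (A.2) to $q=((z-\zeta_1)/\delta)^l$ gives
$$\alpha t_{l+1}+\beta t_l=l\,t_{l-1},\qquad0\le l\le M .$$
Let $\nu_0=\min(\nu(\alpha),\nu(\beta),0)$. The equation with $l=s-1$ gives $\nu(\alpha)>\nu_0$. The one with $l=s$ then gives $\nu(\beta)>\nu_0$. Hence $\nu_0=0$, and the equation with $l=s+1$ shows that $p$ divides $s+1$.

This forces $M=p$, so $x\in\Sigma_{p+1}$ and $\langle z^{p+1}\rangle=p\langle z^{p-1}\rangle$. But $\sum x_i=0$ and $\sum x_i^2=p$ imply $\max x_i^2<p$. As $p-1$ is even, this is a contradiction, and (a) is proved.

**Generic potentials.** Consider a convergent sequence of potentials, each with a degenerate configuration. Along a subsequence, $M$ and the multiplicities are fixed, and the configurations converge to a point of $\Sigma_{M+1}$ with at most $M$ values. This point is not balanced: use the multiplicities if $M\le2$, and Lemma A.2(b) if $M\ge3$. It is therefore degenerate, which proves openness.

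For density, a convex combination with $z^2/2$ makes the bounds in Assumption 1 strict. We may then add $\sum_{l<N}\theta_lz^l$ to $V'$, with a cutoff outside $I$, for all small $\theta\in\mathbb R^N$. Fix the multiplicities of a degenerate configuration. Taking $q=P_x$ in (A.2) gives
$$\sum_am_aP_x'(\zeta_a)=0.$$
The left side is a nonzero polynomial in $\zeta$. Indeed, it equals $N$ for $M=1$ and $(m_1-m_2)(\zeta_1-\zeta_2)$ for $M=2$, and it contains the monomial $m_1\zeta_1^{M-1}$ for $M\ge3$. So $\zeta$ lies in a finite union of manifolds of dimension at most $M-1$.

Taking for $q$ the Lagrange polynomials at $\zeta$ prescribes each $V'(\zeta_a)$ as a smooth function of $\zeta$. This determines $\theta_0,\dots,\theta_{M-1}$ smoothly from $\zeta$ and the other $N-M$ coefficients. The bad values of $\theta$ thus lie in smooth images of manifolds of dimension at most $N-1$. They form a null set, which proves (b).

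**The size of $r$.** Let $V=z^2/2$. If $x\in\Sigma_{4n}$, the inequality $\sum x_i^{4n}\le(\sum x_i^{2n})^2$ gives
$$N\ge\frac{(4n-1)!!}{((2n-1)!!)^2}\ge2^n .$$
So $\Sigma_{4n}$ is empty for $n=\lfloor\log_2N\rfloor+1$. By compactness, it remains empty for nearby potentials.

For the lower bound, let $z_a$ and $\omega_a$ be the nodes and weights of the $n$-point Gauss–Hermite rule. The nodes satisfy $|z_a|\le2\sqrt n$ and are at least $c/\sqrt n$ apart [22, Chapter VI]. Let $\ell_a$ be their Lagrange polynomials and $L_a(z)=\int_0^z\ell_a$. The denominator of $\ell_a$ is at least $(c/\sqrt n)^{n-1}(a-1)!\,(n-a)!$ in absolute value. Hence $L_a,\ell_a,\ell_a'$ are bounded by $C^n$ for $|z|\le3\sqrt n$.

A monic polynomial of degree $n-1$ has squared Gaussian norm at least $(n-1)!$. Therefore
$$\omega_a=\int\ell_a^2\,d\pi\ge\frac{(n-1)!}{(16n)^{n-1}}\ge C^{-n}.$$

Choose integers $m_a\ge0$ with sum $N$ and $|m_a/N-\omega_a|\le1/N$. Place $m_a$ particles at $z_a+s_a$, where $|s|_\infty\le1$. The $L_a$ and the constants span the polynomials of degree at most $n$. So the equations defining $\Sigma_n$ are linearly equivalent to $f(s)=0$, where
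$$f_a(s)=\omega_a^{-1}\Big(\langle L_a\rangle-\sum_b\omega_bL_a(z_b)\Big).$$
Taylor's formula gives $|f(s)-s|_\infty\le B^n(|s|_\infty^2+1/N)$, with $B>1$ absolute. If $N\ge16B^{2n}$, the map $s\mapsto s-f(s)$ sends the cube of radius $B^{-n}/4$ into the cube of half that radius. Brouwer's theorem gives a zero of $f$, and of any sufficiently small continuous perturbation of $f$. Hence $r\ge n$ near $z^2/2$. Since $r\ge1$ always, this proves (c). ∎

## Appendix B. A tube estimate near the constraint sets

We work under the hypotheses of Theorem 3.3. Let $w_l=\langle(\psi_l^\varepsilon)'v_x\rangle$, which is the time derivative of $A_l^\varepsilon$ along (2.1).

**Proposition B.1.** *Let $0\le j\le N$, let $K\subset I^N$ be a compact set on which $\Delta_j>0$, and write $w=(w_l)_{l<j}$. The following holds for small $\varepsilon$, with constants independent of $\varepsilon$.*

**(a)** *Uniformly on $K$,*
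$$\Big\|v_x+\frac{\varepsilon^j}{j!}A_jq_j\Big\|_{C^1(I)}\le C|w|+o(\varepsilon^j),\qquad\max_{l\le j}|u_l|\le C(|w|+\varepsilon^j).\tag{B.1}$$

**(b)** *If $j\ge1$, there is a function $Y$ with $c|w|\le Y\le C|w|$ such that, almost everywhere on any time interval that the solution spends in $K$,*
$$\dot Y\le-c\varepsilon^{j-1}Y+C(Y+\varepsilon^j)|\dot x| .\tag{B.2}$$

**(c)** *If $j\ge1$, there is $\theta>0$ such that, if $|w(t_0)|\le\theta\varepsilon^{j-1}$ and the solution stays in $K$ on $[t_0,t]$, then*
$$|w(t)|\le C|w(t_0)|e^{-c\varepsilon^{j-1}(t-t_0)}+C\varepsilon^{j+1}.$$

*Proof.* On $I$, the $C^3$ norm of $\varphi_l^\varepsilon$ and the $C^2$ norm of $\psi_l^\varepsilon$ are at most $C^{l+1}$. This controls the tails of all series below. Let $G_{lm}=\langle(\psi_l^\varepsilon)'\varphi_m^\varepsilon\rangle$ and $G=(G_{lm})_{l,m<j}$. By Lemma A.1, the leading principal minors of $G$ are bounded below by a positive constant on $K$, for small $\varepsilon$.

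(a) With $u=(u_l)_{l<j}$, (2.2) gives
$$w=Gu+\sum_{m\ge j}u_mG_{\cdot m}.\tag{B.3}$$
Hence $u=-u_jG^{-1}G_{\cdot j}+O(|w|+\varepsilon^{j+1})$. Moreover, $u_j=-\varepsilon^j(A_j+o(1))/j!$, and $\varphi_j^\varepsilon-\sum_{l<j}(G^{-1}G_{\cdot j})_l\varphi_l^\varepsilon$ converges to $q_j$ in $C^1(I)$. This proves (B.1). In particular,
$$|\dot x|+\|v_x\|_{C^1(I)}\le C(|w|+\varepsilon^j).\tag{B.4}$$

(b) Differentiating (2.1) with the help of (2.2), we find
$$\ddot x_i=v_x'(x_i)\dot x_i-\sum_{m\ge0}\frac{\varepsilon^m}{m!}w_m\varphi_m^\varepsilon(x_i).$$
The terms with $m\ge j$ sum to $O(\varepsilon^j|\dot x|)$. Let $D=\operatorname{diag}(\varepsilon^l/l!)_{l<j}$. Differentiating $w_l=N^{-1}\sum_i(\psi_l^\varepsilon)'(x_i)\dot x_i$ and using (B.4) gives
$$\dot w=-GDw+O\big((|w|+\varepsilon^j)|\dot x|\big).$$

Factor $G=LU$, where $L$ is lower triangular with positive diagonal and $U$ is upper triangular with unit diagonal. These factors and their inverses are bounded in $C^1$ on $K$. Therefore $y=L^{-1}w$ satisfies
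$$\dot y=-UDL\,y+O\big((|y|+\varepsilon^j)|\dot x|\big).$$
We have
$$(UDL)_{lm}=\sum_{\max(l,m)\le n<j}U_{ln}L_{nm}\frac{\varepsilon^n}{n!}.$$
The diagonal entries are $\varepsilon^l(L_{ll}/l!+O(\varepsilon))$, and the others are $O(\varepsilon^{(l+m+1)/2})$. For small $\varepsilon$ it follows that
$$y\cdot UDL\,y\ge c\sum_{l<j}\varepsilon^ly_l^2\ge c\varepsilon^{j-1}|y|^2 .$$
This proves (B.2) with $Y=|y|$.

(c) By (B.2) and (B.4), $\dot Y\le-c\varepsilon^{j-1}Y+CY^2+C\varepsilon^{2j}$. As long as $Y\le c\varepsilon^{j-1}/(2C)$, this gives
$$\dot Y\le-\tfrac c2\varepsilon^{j-1}Y+C\varepsilon^{2j}.$$
For small $\varepsilon$, the right side is negative at that threshold, so the threshold is never crossed. Integrating concludes the proof. ∎

## Appendix C. Auxiliary lemmas

**Lemma C.1.** *If the potential satisfies Assumption 1, then for every $\varepsilon>0$, every solution of (2.1) is global and eventually stays in $I^N$.*

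*Proof.* Write $V$ for the potential, and translate so that $V(0)=V'(0)=0$. Let $a=\max|x_i|$, $\kappa=1-e^{-2\varepsilon a^2}$, $k_{ij}=k(x_i,x_j)$ and $V_i'=V'(x_i)$. Then
$$\frac d{dt}\langle V\rangle=\frac\varepsilon{2N^2}\sum_{i,j}k_{ij}(x_i-x_j)(V_i'-V_j')-\frac1{N^2}\sum_{i,j}k_{ij}V_i'V_j' .$$
Since $se^{-s}\le1-e^{-s}$, the first term is at most $\Lambda\kappa$.

For the second, use the positive definite form defined by $k$ on signed measures. The measure $\delta_a-\delta_{-a}$ has squared norm $2\kappa$. Its pairing with $\sum_jV_j'\delta_{x_j}$ is a sum of nonnegative terms, one of which is at least $\lambda a\kappa$. By the Cauchy–Schwarz inequality,
$$\frac d{dt}\langle V\rangle\le\kappa\Big(\Lambda-\frac{\lambda^2a^2}{2N^2}\Big).$$
Now $\lambda a^2/(2N)\le\langle V\rangle\le\Lambda a^2/2$. So $\langle V\rangle$ decreases at a rate bounded below whenever it is at least $2\Lambda^2N^2/\lambda^2$. It eventually stays below this level, and then $a\le R-1$. ∎

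**Lemma C.2.** *If a probability measure $\mu$ has the same first $2n$ moments as $\pi=\mathcal N(0,1)$, with $n\ge1$, then $W_1(\mu,\pi)\le C/\sqrt n$.*

*Proof.* This is the usual Fourier smoothing argument. Let $f=\hat\mu-\hat\pi$. Taylor's formula gives
$$|f(s)|\le\frac{2(s^2/2)^n}{n!},\qquad|sf'(s)|\le\frac{4n(s^2/2)^n}{n!}.$$
Hence $f(s)/s$ and its derivative are $O(2^{-n})$ for $|s|\le T=\sqrt n/2$.

Let $\chi$ be a fixed probability density whose Fourier transform is smooth and supported in $[-1,1]$. Convolving both measures with $T\chi(T\,\cdot)$ changes their distance by at most $C/T$. The distance between the smoothed measures is the $L^1$ norm of the difference of their distribution functions. By the Cauchy–Schwarz inequality and Plancherel's theorem, this is at most a constant times the $H^1$ norm of $f(s)\hat\chi(s/T)/s$, which is $O(n^{1/4}2^{-n})$. ∎
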